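# The Value of an Inverse Filter: Holding an Extended Kalman Filter Out of Lock with Noise-Level Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—An inverse filter tells a defender what an adversary's tracker believes. We determine what this knowledge is worth when the defender uses it to choose inputs of average power $p$, and all noises are Gaussian with variance of order $\varepsilon^2$. First, we consider any extended Kalman filter (EKF) on a torus with non-singular state Jacobian and full-column-rank observation Jacobian. Suppose that the defender can maneuver and jam in all directions and that the action map is an embedding. Then power $O(\varepsilon^2)$ keeps the long-run mean-squared error above a positive constant as $\varepsilon\to0$, for every fixed tuning of the EKF. With an injective sensor and non-degenerate process noise, the exact Bayes filter has error $O(p+\varepsilon^2)$ against every defender. Second, we consider smooth trackers whose error dynamics dissipate to one stable and finitely many unstable hyperbolic equilibria. Under reachability, stabilizability and detectability conditions, we find the exact limit of the worst error over all causal strategies of power $P\varepsilon^2$. It is a linear program built from Riccati equations, and an inverse Kalman filter attains it. The limit is positive whenever an unstable equilibrium exists, whereas a defender that ignores the adversary's actions then achieves only order $\varepsilon^2\log(1/\varepsilon)$. We verify the conditions for phase tracking and narrowband FM demodulation, where maneuvers alone suffice.

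**Index Terms**—Counter-adversarial systems, extended Kalman filter, false lock, inverse filtering, partially observed control.

## I. Introduction

In inverse cognition, an adversary such as a radar tracks a defender and acts on its estimate. The defender knows its own state, observes these actions in noise, and estimates the adversary's estimate. Krishnamurthy and Rangaswamy [2] formulated this problem and derived the inverse Kalman filter (I-KF). Singh, Chattopadhyay and Mishra [1] introduced the inverse EKF (I-EKF). Their model lets the defender apply motion or jamming that the adversary does not know. Inverse problems for hidden Markov filters [3] and inverse particle filters [4] have also been studied; see [5] for a recent account and [6] for interference designed against a radar's waveform choice.

The purpose of these filters is to let the defender act against the adversary. This raises a basic question: *what can a defender do with an inverse filter that it cannot do without one?* The stability theorems of [1] do not answer it. They assume a stable forward EKF, in one case under the proviso of [7] that the error stays small. While the EKF is in lock, however, the defender's own state is already a good estimate of the adversary's estimate. We show that the inverse filter becomes decisive where the forward filter is unstable.

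Several qualitative facts about this regime are known. An EKF can fail to converge from a poor initial estimate [8], and phase-locked loops hang up near an unstable equilibrium [9]. Topology obstructs global stability on compact manifolds [10]. Almost global stability is robust to small disturbances fixed in advance [11], whereas small state-dependent disturbances can destroy global convergence [12]. Weak feedback can stabilize unstable orbits [13], and the least power that stabilizes a linear plant is classical [14]. Work on stealthy attacks, such as [15], exploits instability of the plant. Here the instability is created by the filter.

The closest quantitative result is due to Arapostathis, Biswas and Borkar [16]. They consider a fully observed gradient-like diffusion in which small noise and expensive control both enter through the identity matrix. In their critical scaling, the optimal control selects an equilibrium that minimizes the running cost plus the sum of the unstable eigenvalues. The idea of pricing each equilibrium by a linear-quadratic problem is theirs. A defender, however, sees the tracker only through noisy actions. A converse must therefore cover all non-linear ways of combining estimation, probing and control.

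Our contributions are as follows.

**1) Capture of the EKF.** Consider an EKF on a torus that satisfies everywhere the rank conditions used in [1, Theorem 5]. If the action map is an embedding and the defender can maneuver and jam in all directions, then power $O(\varepsilon^2)$ causes an error of order one. We identify the largest limiting error. The exact Bayes filter is immune when the sensor is injective and the process noise is non-degenerate.

**2) Necessity of inverse filtering.** For trackers with finitely many unstable false locks, under conditions (S1)–(S3) below, a defender that ignores the actions needs power of order $1/\log(1/\varepsilon)$ to cause an error of order one. With the actions, order $\varepsilon^2$ suffices.

**3) Exact value.** Under the same conditions, we compute the limiting worst error at every budget $P\varepsilon^2$, over all causal randomized strategies. An I-KF linearized at a false lock is asymptotically optimal. Its Jacobian includes the derivative of the forward gain, which the I-EKF of [1] omits.

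The inputs are weak on average, but we do not claim that they are undetectable (Remark 2).

Section II gives the model. Section III treats general EKFs and the Bayes filter. Section IV contains the sharp results, Section V applies them, and Section VI concludes. Proofs are in the appendices.

We write $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$, $d$ for geodesic distance, $|\xi|_X^2=\xi^TX\xi$, and $\Lambda=\log(1/\varepsilon)$. The order $\preceq$ is the positive semidefinite order. A matrix is *stable* if its eigenvalues lie in the open unit disc. An *embedding* is an injective $C^1$ map with full-column-rank Jacobian. Constants $c,C>0$ may change between lines and do not depend on $\varepsilon$ or time.

## II. Desiderata for Exploiting an Inverse Filter

The defender's state $x_k$ lies in a product of circles and lines. Its evolution, the adversary's observation, and the defender's observation are

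$$x_{k+1}=f(x_k)+Bu_k+\varepsilon Q^{1/2}w_k,\tag{1}$$

$$y_{k+1}=h(x_{k+1})+Du_k+\varepsilon v_k,\tag{2}$$

$$a_k=g(\hat x_k)+\varepsilon\eta_k.\tag{3}$$

Here $\hat x_k$ is the adversary's estimate, $Bu_k$ is a maneuver, and $Du_k$ is jamming. The vectors $w_k,v_k,\eta_k$, $k\ge0$, are independent and standard Gaussian. Other positive definite measurement covariances are absorbed into $h$ and $g$. Initial conditions are deterministic, and $0<\varepsilon\le1$.

As in [1], the defender knows the model, the forward filter and its own states. It therefore knows the past process noise. A *strategy* chooses $u_k$ as a measurable function of $w_0,\dots,w_{k-1}$, of $a_0,\dots,a_k$, and of a private random seed independent of the noises. It is *blind* if it does not use the actions. Its power and error are

$$\mathrm{Pow}=\limsup_{t\to\infty}\frac1t\sum_{k<t}\mathbb E|u_k|^2,\qquad \mathrm{Err}=\limsup_{t\to\infty}\frac1t\sum_{k<t}\mathbb E\,d(x_k,\hat x_k)^2 .$$

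**Definition 1** (Value). $V(p,\varepsilon)$ is the supremum of $\mathrm{Err}$ over strategies with $\mathrm{Pow}\le p$. The supremum over blind strategies with $\mathrm{Pow}\le p$ is $V_{\rm bl}(p,\varepsilon)$.

The gap between $V$ and $V_{\rm bl}$ measures the worth of inverse filtering. All our lower bounds also hold with $\liminf$ in the definition of $\mathrm{Err}$.

## III. Capture of the EKF

This section uses the following conditions.

- **(T1)** The state space is $\mathbb T^n$, and $f,h$ are $C^2$. Everywhere, $\nabla f$ is non-singular and $\nabla h$ has full column rank.
- **(T2)** The map $g$ is an embedding, and $\begin{bmatrix}B\\ D\end{bmatrix}$ has full row rank.

### A. Forward filter

The adversary uses design covariances $\varepsilon^2\hat Q$ and $\varepsilon^2\hat R$, where $\hat Q,\hat R\succ0$ are arbitrary fixed matrices. Write its covariance as $\varepsilon^2\Sigma_k$, with $\Sigma_0\succ0$. For $F=\nabla f(\hat x)$ and $H=\nabla h(f(\hat x))$, define

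$$\mathcal R(\hat x,\Sigma)=\big[(F\Sigma F^T+\hat Q)^{-1}+H^T\hat R^{-1}H\big]^{-1},\qquad K(\hat x,\Sigma)=\mathcal R(\hat x,\Sigma)H^T\hat R^{-1},$$

$$\Psi(\hat x,\Sigma,y)=f(\hat x)+K(\hat x,\Sigma)\big(y-h(f(\hat x))\big).$$

The EKF is $\hat x_{k+1}=\Psi(\hat x_k,\Sigma_k,y_{k+1})$ and $\Sigma_{k+1}=\mathcal R(\hat x_k,\Sigma_k)$. Under (T1),

$$(\hat Q^{-1}+H^T\hat R^{-1}H)^{-1}\preceq\mathcal R\preceq(H^T\hat R^{-1}H)^{-1}.$$

Hence $\Sigma_0$ and all values of $\mathcal R$ lie in a compact set $\mathcal C=\{cI\preceq\Sigma\preceq CI\}$.

Let $T$ be the map that advances $z=(x,\hat x,\Sigma)\in\mathbb T^n\times\mathbb T^n\times\mathcal C$ without noise or input. Put $\ell(z)=d(x,\hat x)^2$ and

$$\beta=\lim_{t\to\infty}\frac1t\max_z\sum_{k<t}\ell(T^kz).\tag{4}$$

For a continuous map of a compact metric space and a continuous $\ell$, this limit equals the largest mean of $\ell$ under an invariant probability measure, and an ergodic measure attains it [17]. By Birkhoff's theorem, some orbit $z_k^*=(x_k^*,\hat x_k^*,\Sigma_k^*)$ has time average $\beta$.

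### B. Inverse filter and input

The defender estimates $z_k$ by $\tilde z_k=(x_k,\tilde x_k,\tilde\Sigma_k)$, where

$$\tilde x_k\in\arg\min_x|a_k-g(x)|,\qquad\tilde\Sigma_{k+1}=\mathcal R(\tilde x_k,\tilde\Sigma_k),\qquad\tilde\Sigma_0\in\mathcal C.\tag{5}$$

Let $b_k,\delta_k\in\mathbb R^n$ be shortest vectors satisfying

$$f(x_k)+b_k=x^*_{k+1},\qquad\Psi\big(\tilde x_k,\tilde\Sigma_k,h(x^*_{k+1})\big)+\delta_k=\hat x^*_{k+1}.$$

With $\dagger$ denoting the pseudo-inverse, the input is the least-norm solution of

$$Bu_k=b_k,\qquad Du_k=K(\tilde x_k,\tilde\Sigma_k)^\dagger\delta_k.\tag{6}$$

**Theorem 1** (Capture of the EKF). *Assume (T1) and (T2). For every $\hat Q,\hat R\succ0$, we have $\beta>0$. The strategy (5)–(6) satisfies*

$$\mathrm{Pow}\le C\varepsilon^2,\qquad\mathrm{Err}\ge\beta-C\varepsilon.$$

*No strategy of vanishing power has a larger limiting error: $\limsup_{p,\varepsilon\to0}V(p,\varepsilon)\le\beta$.*

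*Proof:* See Appendix A.

**Remark 1.** Using this strategy with probability $\min(1,P/C)$ gives $\liminf_{\varepsilon\to0}V(P\varepsilon^2,\varepsilon)>0$ for every $P>0$. Inflating the design covariances by any fixed amount, a remedy discussed in [1], does not remove the effect.

### C. Exact Bayes filter

Suppose instead that the adversary computes the exact posterior $\mu_k$ of $x_k$ under the model (1)–(2) with $u\equiv0$, from any prior. It reports a minimizer $\hat x_k$ of $x\mapsto\int d(x,x')^2\mu_k(dx')$.

**Theorem 2** (Immunity of the Bayes filter). *Let the state space be $\mathbb T^n$, let $f$ be Lipschitz, let $h$ be an embedding, and let $Q\succ0$. For the Bayes filter, $V(p,\varepsilon)\le C(p+\varepsilon^2)$ for all $p\ge0$.*

*Proof:* See Appendix B.

**Remark 2.** Neither filter models the input, so where both theorems apply, the failure is caused by the EKF approximation. When $h$ is an embedding, a sustained error of order one also produces large innovations, which a lock detector could notice. Theorem 1 concerns the EKF as defined above, without re-initialization.

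## IV. Performance Analyses

We now compute both values for trackers whose false locks are isolated. The tracker need not be an EKF, jamming is not required, and the action may reveal only part of the estimate.

### A. Trackers with isolated false locks

Let the error dynamics have a state $z_k$ in a connected complete Riemannian manifold, with

$$z_{k+1}=\Phi(z_k,\omega_k),\qquad\omega_k=(u_k,\varepsilon w_k,\varepsilon v_k),\qquad a_k=g(z_k)+\varepsilon\eta_k.\tag{7}$$

The maps $\Phi$ and $g$ are $C^2$ and globally Lipschitz. The squared tracking error is $\ell(z_k)$, where $\sqrt\ell$ is Lipschitz. Strategies and values are as in Section II.

Let $S$ be a finite set of fixed points of $T=\Phi(\cdot,0)$. It consists of the *lock* $s_0$, with $\ell(s_0)=0$, and of *false locks* $s$, with $\ell(s)>0$. In normal coordinates at $s\in S$, let $A_s,B_s,E_s,N_s$ be the Jacobians of $\Phi$ at $(s,0)$ with respect to $z$ and the three components of $\omega$. Put $G_s=\nabla g(s)$. We assume the following.

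- **(S1) Dissipation.** There is a continuous $W$ with $0\le W(z)\le C(1+d(z,S)^2)$ such that, for all $z$ and $\omega$,
$$W(\Phi(z,\omega))\le W(z)-c\,d(z,S)^2+C|\omega|^2.$$
- **(S2) Local structure.** No $A_s$ has an eigenvalue on the unit circle, and $A_s$ is stable exactly when $s=s_0$. The pairs $(A_s,B_s)$ and $(A_s,N_s)$ are stabilizable, and $(A_s,G_s)$ is detectable.
- **(S3) Reachability.** Without noise, any point of $S$ can be steered to any other by a finite input sequence.

Condition (S1) is a quadratic form of input-to-state stability with respect to several invariant sets [18]. Under (S1) and (S2), every noise-free orbit converges to a point of $S$, and only the lock is attracting. These conditions therefore describe a well-designed tracker.

### B. Defender without an inverse filter

**Theorem 3** (Blind value). *Assume (S1)–(S3), and suppose that a false lock exists. For all sufficiently small $\varepsilon$ and all $0\le p\le1/\Lambda$,*

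$$c\,p\Lambda\le V_{\rm bl}(p,\varepsilon)\le C(p+\varepsilon^2)\Lambda.$$

*Proof:* See Appendix C.

A blind defender can push the tracker to a false lock at a fixed energy cost. The adversary's own measurement noise then releases it within $O(\Lambda)$ steps.

### C. Defender with an inverse filter

Fix $s\in S$ and drop the subscript. Let $X$ and $\Pi^-$ be the stabilizing positive semidefinite solutions of

$$X=A^TXA-L^T\Gamma L,\qquad\Gamma=I+B^TXB,\qquad L=\Gamma^{-1}B^TXA,\tag{8}$$

$$\Pi^-=A\Pi A^T+NN^T,\qquad\Pi=\Pi^--\Pi^-G^T(I+G\Pi^-G^T)^{-1}G\Pi^-.\tag{9}$$

We use three standard consequences of (S2) [19], [20]. These solutions exist. The matrices $A-BL$ and $A(I-\Pi G^TG)$ are stable. The Kalman covariance recursion associated with (9), started from zero, converges to $\Pi$.

Define the *holding power*

$$\gamma_s=\operatorname{tr}\big(X(EE^T+NN^T)\big)+\operatorname{tr}\big(L^T\Gamma L\,\Pi\big).\tag{10}$$

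The first term is the power needed if the defender sees $z_k$ exactly. The second is the price of the inverse filter's error. At the lock, $X=0$ and $\gamma_{s_0}=0$.

In coordinates centered at $s$, the I-KF and the holding input are

$$\begin{aligned}&\textit{Prediction:}&&\hat z_{k|k-1}=A\hat z_{k-1}+Bu_{k-1}+\varepsilon Ew_{k-1},\\&\textit{Update:}&&\hat z_k=\hat z_{k|k-1}+\Pi G^T\big(a_k-g(s)-G\hat z_{k|k-1}\big),\\&\textit{Input:}&&u_k=-L\hat z_k.\end{aligned}\tag{11}$$

**Theorem 4** (Exact value of inverse filtering). *Assume (S1)–(S3). Then $\gamma_s>0$ at every false lock, and for every $P>0$,*

$$\lim_{\varepsilon\to0}V(P\varepsilon^2,\varepsilon)=\mathcal V(P):=\max\Big\{\sum_{s\in S}\nu_s\ell(s):\ \nu_s\ge0,\ \sum_s\nu_s=1,\ \sum_s\nu_s\gamma_s\le P\Big\}.\tag{12}$$

*This limit is approached by strategies that combine (11) with occasional open-loop steering.*

*Proof:* See Appendix D.

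**Remark 3.** Under (S1)–(S3) there is a dichotomy. If no false lock exists, Lemma 1 below gives $V\le C(p+\varepsilon^2)$. Otherwise, for each $P>0$, the ratio $V/V_{\rm bl}$ at power $P\varepsilon^2$ is of order $1/(\varepsilon^2\Lambda)$. The relative worth of the inverse filter then grows without bound as the noise decreases.

## V. Examples

Both examples use maneuvers only ($D=0$), with $\hat R=I$. The EKF covariance recursion is then independent of the data, and we use its steady state.

### A. Phase tracking

Let $x\in\mathbb T^n$, $f(x)=x$ and $B=I$. For a finite set $\mathcal M\subset\mathbb Z^n$, amplitudes $\alpha_m>0$ and $r>0$, take

$$h(x)=(\alpha_me^{im^Tx})_{m\in\mathcal M},\qquad g=r^{-1/2}h,$$

regarded as real vectors. Thus the defender receives the adversary's replica signal with $r$ times the adversary's noise variance. Put

$$U(z)=\sum_m\alpha_m^2(1-\cos m^Tz),\qquad J=\sum_m\alpha_m^2mm^T.$$

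The EKF gain is $\Sigma\nabla h(\hat x)^T$. When $J\succ0$, every $\hat Q\succ0$ gives $0\prec\Sigma\prec J^{-1}$, and $\Sigma=J^{-1}$ corresponds to infinite inflation.

**Proposition 1.** *Suppose that all critical points of $U$ are non-degenerate and that $0$ is its only local minimum. For every constant $\Sigma$ with $0\prec\Sigma\preceq J^{-1}$, the error $z=x-\hat x$ satisfies (7) and (S1)–(S3). The set $S$ consists of the critical points of $U$ and contains a false lock.*

*Proof:* See Appendix E.

For a single phase, $h(x)=(\cos x,\sin x)$, write $K=\Sigma\in(0,1]$ and $q=Q$. The only false lock is $\pi$. There $A=B=1+K$, $E=A\sqrt q$ and $N=-K$. Equation (8) gives $X=L=1-A^{-2}$ and $\Gamma=A^2$. Hence

$$\mathcal V(P)=\pi^2\min\Big(1,\frac P\gamma\Big),\qquad\gamma=(A^2-1)\Big[q+\frac{K^2+(A^2-1)\Pi}{A^2}\Big],\tag{13}$$

where $\Pi$ is the positive solution of $\Pi=r(A^2\Pi+K^2)/(A^2\Pi+K^2+r)$.

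A correctly tuned EKF has $q=K^2/(1-K)$. For $r=1$, (13) gives the following values.

| Gain $K$ | 0.5 | 0.05 | 0.01 |
|---|---|---|---|
| $\gamma/q$ | 2.39 | 0.59 | 0.13 |

As $K\to0$, $\gamma/q\sim4K(1+r+\sqrt{r^2+r})$. In the small-noise limit, a narrow loop is therefore held at the largest possible error by maneuvers with less power than the process noise for which it was designed.

**Remark 4.** The I-EKF of [1] treats the forward gain as a parameter. In this example it uses the Jacobian $1-K$, whereas the true Jacobian at the false lock is $1+K$. Its steady predicted variance, divided by $\varepsilon^2$, is some $\bar\sigma\le K/(2-K)$. Its linearized error at the false lock is multiplied in each step by $(1+K)r/(r+\bar\sigma)$. This exceeds one when $r>1/(2-K)$. The derivative of the gain therefore cannot be dropped from (11) in general.

### B. FM demodulator

We use a version of the demodulator in [1], [19]. The phase $\theta_k\in\mathbb T$ and the message $\lambda_k\in\mathbb R$ obey

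$$\theta_{k+1}=\theta_k+\lambda_k,\qquad\lambda_{k+1}=\rho\lambda_k+u_k+\varepsilon\sqrt q\,w_k,\qquad0<\rho<1.$$

Let $h=(\cos\theta,\sin\theta)$ and $a_k=\hat\lambda_k+\varepsilon\eta_k$. The defender has one input and does not observe the phase estimate.

**Proposition 2.** *For each $\rho$ and all sufficiently small $q>0$, the correctly tuned steady-state EKF satisfies (7) and (S1)–(S3). It has one false lock $s$, at phase error $\pi$ and message error $0$. Hence $\mathcal V(P)=\pi^2\min(1,P/\gamma_s)$.*

*Proof:* See Appendix E.

## VI. Summary

We quantified what an inverse filter allows a defender to do in the small-noise limit. Under (T1) and (T2), every EKF on a torus can be held out of lock with noise-level power. For trackers with a false lock that satisfy (S1)–(S3), this requires observing the adversary's actions, and the worst limiting error is given by (12). The inverse filter's covariance enters that formula through the second term of (10).

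We have not determined the blind value or the exact budget curve when the false locks form a chaotic set. Adversaries that re-initialize their filters are also outside these results.

## Appendix A: Proof of Theorem 1

By compactness, there is $\kappa<1$ such that, for all $\hat x$ and all $\Sigma\in\mathcal C$,

$$F\Sigma F^T\preceq\kappa(F\Sigma F^T+\hat Q).\tag{14}$$

**1) A trapping region.** Let $e=x-\hat x$ be small, and mark the next noise-free values by $+$. Uniformly, $e^+=Me+O(|e|^2)$, where $M=(I-KH)F$. The Joseph form of the covariance update and (14) give

$$\Sigma^+\succeq(I-KH)(F\Sigma F^T+\hat Q)(I-KH)^T\succeq\kappa^{-1}M\Sigma M^T.$$

Thus $\|(\Sigma^+)^{-1/2}M\Sigma^{1/2}\|\le\sqrt\kappa$. For small $r_0$, the open set $\mathcal O=\{z:e^T\Sigma^{-1}e<r_0^2\}$ is therefore mapped into itself by $T$. We choose $r_0$ so that $d(x,\hat x)<1$ on $\mathcal O$. Outside $\mathcal O$, $\ell$ is bounded below by a positive constant.

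**2) Positivity of $\beta$.** We use a homotopy argument in the spirit of [10]. Fix $x_0$ and $\Sigma_0$, and let $\hat x_0(\tau)$, $0\le\tau\le1$, be a non-contractible loop. Suppose that all the resulting orbits enter $\mathcal O$. By compactness and forward invariance, they all lie in $\mathcal O$ at a common time $k$. The state $x_k$ does not depend on $\tau$. The loop $\hat x_k(\cdot)$ then lies in the ball of radius one about $x_k$ and is contractible.

However, $\hat x_{j+1}(\tau)$ is $f(\hat x_j(\tau))$ plus a continuous loop in $\mathbb R^n$. Scaling the latter to zero shows that $\hat x_{j+1}(\cdot)$ is homotopic to $f\circ\hat x_j(\cdot)$. By (T1), $f$ is a local diffeomorphism of a compact connected manifold, hence a covering map. It therefore maps non-contractible loops to non-contractible loops. This is a contradiction. Some orbit never enters $\mathcal O$, and so $\beta>0$.

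**3) Forgetting of the covariance.** We use the classical contraction of Riccati maps; cf. [21]. Let $d_0(\Sigma,\Sigma')$ be the least $\tau\ge0$ with $e^{-\tau}\Sigma'\preceq\Sigma\preceq e^\tau\Sigma'$. On $\mathcal C$, this metric is bounded and equivalent to the norm distance. If $d_0(\Sigma,\Sigma')=\tau$, then (14) gives

$$F\Sigma F^T+\hat Q\preceq\big(1+\kappa(e^\tau-1)\big)(F\Sigma'F^T+\hat Q),$$

and the same holds with $\Sigma$ and $\Sigma'$ exchanged. On a bounded range of $\tau\ge0$, convexity gives $\log(1+\kappa(e^\tau-1))\le\varrho\tau$ with $\varrho<1$. Inversion preserves $d_0$, and adding a common positive semidefinite matrix does not increase it. Since $\mathcal R$ is $C^1$,

$$d_0\big(\mathcal R(\hat x,\Sigma),\mathcal R(\hat x',\Sigma')\big)\le\varrho\,d_0(\Sigma,\Sigma')+C\,d(\hat x,\hat x').\tag{15}$$

**4) The strategy.** Call a random sequence *small* if the $\limsup$ of its $L^2$ norms is at most $C\varepsilon$. Since $g$ is an embedding of a compact manifold,

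$$d(\tilde x_k,\hat x_k)\le C|g(\tilde x_k)-g(\hat x_k)|\le2C\varepsilon|\eta_k|.$$

By (15), $d(\tilde z_k,z_k)$ is small.

The gain $K$ has full row rank, so $KK^\dagger=I$, and $K^\dagger$ is bounded by compactness. Thus $\tilde y=h(x^*_{k+1})+Du_k$ is bounded, and (6) gives

$$\Psi(\tilde x_k,\tilde\Sigma_k,\tilde y)=\hat x^*_{k+1},\qquad x_{k+1}=x^*_{k+1}+\varepsilon Q^{1/2}w_k.$$

The map $\Psi$ is uniformly Lipschitz in $y$, and Lipschitz in $(\hat x,\Sigma)$ for bounded $y$. Changing first $y_{k+1}$ to $\tilde y$ and then $(\hat x_k,\Sigma_k)$ to $(\tilde x_k,\tilde\Sigma_k)$ yields

$$d(\hat x_{k+1},\hat x^*_{k+1})\le C\varepsilon(|w_k|+|v_k|)+C\,d(\tilde z_k,z_k).$$

By (15) again, $d(z_k,z_k^*)$ is small. Since $\ell$ is Lipschitz, $\mathrm{Err}\ge\beta-C\varepsilon$.

Because $z^*$ is a noise-free orbit, $|b_k|+|\delta_k|\le C\,d(\tilde z_k,z_k^*)$. Hence $|u_k|$ is small and $\mathrm{Pow}\le C\varepsilon^2$.

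**5) The upper bound.** Given $\delta>0$, choose $t$ so that the average in (4) is at most $\beta+\delta$. Under any strategy,

$$d(z_{k+1},Tz_k)\le C(|u_k|+\varepsilon|w_k|+\varepsilon|v_k|).$$

On each block of $t$ steps, compare the trajectory with the noise-free orbit from the start of the block. As $T$ and $\ell$ are Lipschitz, this gives $\mathrm{Err}\le\beta+\delta+C_t(\sqrt p+\varepsilon)$. Let $p,\varepsilon\to0$ and then $\delta\to0$. ∎

## Appendix B: Proof of Theorem 2

The argument is pathwise. Put $\psi_k(x)=|y_k-h(x)|^2/(2\varepsilon^2)$. Let $\mu_{k|k-1}$ be the predictor and $Z_k=\int e^{-\psi_k}d\mu_{k|k-1}$. The relative entropy of $\mu_k$ with respect to $\mu_{k|k-1}$ equals $-\int\psi_kd\mu_k-\log Z_k$ and is non-negative. Therefore

$$\sum_{k=1}^t\int\psi_k\,d\mu_k\le-\log\prod_{k=1}^tZ_k=-\log\mathbb E'\exp\Big(-\sum_{k=1}^t\psi_k(x_k')\Big).$$

Here $\mathbb E'$ averages over a chain $x'$ that follows the adversary's model, with the data fixed.

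Set $\Omega_k=1+|w_k|^2+|v_k|^2+|u_k|^2/\varepsilon^2$. Restrict the expectation to the paths with $d(x_k',x_k)\le\varepsilon$ for $1\le k\le t$. On these paths,

$$\psi_k(x_k')\le C\Omega_{k-1}\quad(1\le k\le t),\qquad d(x'_{k+1},f(x_k'))^2\le C\varepsilon^2\Omega_k\quad(1\le k<t).$$

The wrapped Gaussian transition density from $x$ to $x'$ is at least $c\varepsilon^{-n}\exp(-C\,d(x',f(x))^2/\varepsilon^2)$. Each ball has volume $c\varepsilon^n$. For the first transition, we bound the distance by the diameter of the torus. It follows that

$$\sum_{k=1}^t\int\psi_k\,d\mu_k\le C\varepsilon^{-2}+C\sum_{k<t}\Omega_k.$$

Since $h$ is an embedding,

$$d(x,x_k)^2\le C|h(x)-h(x_k)|^2\le C\varepsilon^2(\psi_k(x)+\Omega_{k-1}).$$

The triangle inequality and the definition of $\hat x_k$ give $d(\hat x_k,x_k)^2\le4\int d(x,x_k)^2\mu_k(dx)$. Hence

$$\sum_{k=1}^td(\hat x_k,x_k)^2\le C+C\varepsilon^2\sum_{k<t}\Omega_k.$$

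Take expectations and divide by $t$. ∎

## Appendix C: Proof of Theorem 3

Let $\sigma(z)$ be a nearest point of $S$ to $z$, with ties broken by a fixed order. Pad the steering sequences of (S3) with zeros so that they have a common length $t_0$. The following lemmas are also used in Appendix D.

**Lemma 1.** *Under any strategy,*

$$\sum_{k<t}\mathbb E\,d(z_k,S)^2\le C\Big(W(z_0)+\sum_{k<t}\mathbb E|\omega_k|^2\Big).$$

*Proof:* Sum (S1) over $k$ and use $W\ge0$. ∎

**Lemma 2.** *For small $\varepsilon$, there is an integer $M\le C\Lambda$ such that, under any blind strategy and for any $z_0$,*

$$\sum_{k<t}\mathbb E\,d(z_k,s_0)^2\le C\Lambda\Big(W(z_0)+\sum_{k<t+M}\mathbb E|\omega_k|^2\Big).$$

*Proof:* Let $\delta>0$ be a small constant. Call time $k$ *calm* if $d(z_k,S)\le\delta$ and $|\omega_k|\le\delta$. Since $\Phi$ is Lipschitz and $T$ fixes $S$, the point $\sigma(z_k)$ is constant over consecutive calm times. For a false lock $s$, let $\mathcal E_{k,s}$ be the event that $k,\dots,k+M$ are calm and $\sigma(z_k)=s$. We claim that $\mathbb P(\mathcal E_{k,s})\le C\varepsilon^2$.

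Split vectors at $s$ into their unstable and stable parts under $A=A_s$. Choose norms on these subspaces and $\lambda>1$ such that

$$\|A\xi^{\rm u}\|\ge\lambda\|\xi^{\rm u}\|,\qquad\|A\xi^{\rm s}\|\le\|\xi^{\rm s}\|.$$

Because $(A,N)$ is stabilizable, there is a unit vector $e$ with $(Ne)^{\rm u}\ne0$. Rescale the stable norm so that $\|(Ne)^{\rm s}\|<\|(Ne)^{\rm u}\|$.

Condition on the seed and on all noise variables except the standard Gaussian scalar $\chi=e^Tv_k$. The strategy is blind, so neither $z_k$ nor any input depends on $\chi$. Suppose that two values $\chi,\chi'$ both produce $\mathcal E_{k,s}$. Let $\Delta_j$ be the coordinate difference of the two resulting values of $z_{k+j}$. The mean value theorem gives

$$\Delta_1=\varepsilon(\chi-\chi')(Ne+O(\delta)),\qquad\Delta_{j+1}=(A+O(\delta))\Delta_j\quad(1\le j<M).$$

For small $\delta$, we have $\|\Delta_1^{\rm s}\|\le\|\Delta_1^{\rm u}\|$ and $\|\Delta_1^{\rm u}\|\ge c\varepsilon|\chi-\chi'|$. Whenever $\|\Delta_j^{\rm s}\|\le\|\Delta_j^{\rm u}\|$,

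$$\|\Delta^{\rm u}_{j+1}\|\ge(\lambda-C\delta)\|\Delta_j^{\rm u}\|,\qquad\|\Delta^{\rm s}_{j+1}\|\le(1+C\delta)\|\Delta_j^{\rm u}\|.$$

Take $\delta$ so small that $1+C\delta\le\lambda'\le\lambda-C\delta$, where $\lambda'=(1+\lambda)/2$. By induction,

$$2\delta\ge|\Delta_M|\ge c\,\varepsilon|\chi-\chi'|(\lambda')^{M-1}.$$

Choose $M\le C\Lambda$ with $(\lambda')^{M-1}\ge\varepsilon^{-3}$ at every false lock. The values of $\chi$ that produce $\mathcal E_{k,s}$ then form a set of diameter at most $C\varepsilon^2$. The Gaussian density is bounded, so the claim follows.

By Markov's inequality,

$$\mathbb P(\sigma(z_k)\ne s_0)\le C\varepsilon^2+\delta^{-2}\sum_{j=k}^{k+M}\mathbb E\big[d(z_j,S)^2+|\omega_j|^2\big].$$

Also, $d(z,s_0)^2\le2d(z,S)^2+C\mathbf 1\{\sigma(z)\ne s_0\}$. Sum over $k$, and use Lemma 1 and $\mathbb E|\omega_k|^2\ge\varepsilon^2$. ∎

Our strategies run in *cycles* of a fixed length at most $\varepsilon^{-4}$. Put $t_1=\lceil\varepsilon^{-2}\rceil$. Each cycle begins with a *reset*: the defender draws an independent uniform number from $\{0,\dots,t_1-1\}$ and applies zero input for that many steps. Zero inputs at the end of the cycle make its length deterministic. A cycle is *good* if $d(z,s_0)\le\varepsilon^{3/4}$ after the reset and $|w_k|,|v_k|,|\eta_k|\le\varepsilon^{-1/4}$ throughout the cycle.

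**Lemma 3.** *If all inputs are bounded by a constant, then each cycle is good with probability $1-o(1)$ as $\varepsilon\to0$, uniformly over cycles.*

*Proof:* By (S1) and the upper bound on $W$, we have $\mathbb EW(z_{k+1})\le(1-c)\mathbb EW(z_k)+C$ with $0<c<1$. Hence $\sup_k\mathbb EW(z_k)\le C$.

Apply Lemma 2 with zero input and $t=t_1$, conditionally on the state at the start of the cycle. After the reset, $\mathbb E\,d(z,s_0)^2\le C\Lambda\varepsilon^2$. The first requirement thus fails with probability at most $C\Lambda\varepsilon^{1/2}$. The second fails with probability at most $C\varepsilon^{-4}\exp(-c\varepsilon^{-1/2})$. ∎

**Upper bound.** Since $\ell(z)\le C\,d(z,s_0)^2$, Lemma 2 gives $V_{\rm bl}\le C(p+\varepsilon^2)\Lambda$.

**Lower bound.** Fix a false lock $s$ and a Lipschitz constant $L_0\ge2$ of $\Phi$. Choose a norm in which $T$ contracts near $s_0$ by a factor $\varrho\in(0,1)$. After each reset, perform $\lceil\varepsilon^{-3}\rceil$ rounds of the following blind procedure:

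1. Apply the inputs that steer $s_0$ to $s$.
2. Wait $m_1=\lfloor\Lambda/(4\log L_0)\rfloor$ steps.
3. Apply the inputs that steer $s$ to $s_0$.
4. Wait $m_2=\lceil\Lambda/\log(1/\varrho)\rceil$ steps.

Suppose that a round of a good cycle starts within $C_1\varepsilon^{3/4}$ of $s_0$. During the first three stages, the distance from the noise-free path started at $s_0$ is

$$O(L_0^{m_1+2t_0}\varepsilon^{3/4})=O(\varepsilon^{1/2}).$$

After the fourth stage, the distance to $s_0$ is at most $O(\varepsilon^{3/2})+C_2\varepsilon^{3/4}$, where $C_2$ does not depend on $C_1$. With $C_1=C_2+1$ and $\varepsilon$ small, the starting condition therefore holds in every round.

Each round has length of order $\Lambda$ and uses bounded energy. In a good cycle, it contains $m_1$ steps with $\ell\ge\ell(s)/2$. By Lemma 3, $\mathrm{Err}\ge c$ and $\mathrm{Pow}\le C_3/\Lambda$ for some $C_3\ge1$. Use this strategy with probability $p\Lambda/C_3$, and zero input otherwise. ∎

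## Appendix D: Proof of Theorem 4

At any $s\in S$, equation (8) gives the identity

$$|u|^2+|A\xi+Bu|_X^2-|\xi|_X^2=|u+L\xi|_\Gamma^2.\tag{16}$$

Suppose that $\xi'=A\xi+Bu+Ew+Nv$, where $(\xi,u)$ is square integrable and independent of the standard Gaussian pair $(w,v)$. If $\xi'$ and $\xi$ have the same law, then (16) yields

$$\mathbb E|u|^2=\operatorname{tr}\big(X(EE^T+NN^T)\big)+\mathbb E|u+L\xi|^2_\Gamma.\tag{17}$$

Taking $u=-L\xi$ in (16) and iterating gives $|\xi|_X^2=\sum_{j\ge0}|L(A-BL)^j\xi|^2$. Thus $X\xi=0$ implies $A^j\xi=(A-BL)^j\xi\to0$. At a false lock, the range of $N$ is not contained in the stable subspace. Hence $XN\ne0$ and $\gamma_s>0$.

### A. Achievability

Fix $\kappa\in(0,1)$ and a false lock $s$, and put $t_2=\lceil\varepsilon^{-3}\rceil$. In each cycle, reset, apply the inputs that steer $s_0$ to $s$, and run (11) for $t_2$ steps from the prediction $0$. The defender switches to zero input for the rest of the cycle if a holding input would have norm above one, or would raise the holding energy of that cycle above $(\gamma_s+\kappa P)\varepsilon^2t_2$. All inputs are then bounded, and

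$$\mathrm{Pow}\le(\gamma_s+\kappa P+O(\varepsilon))\varepsilon^2.$$

Consider the holding phase without these two limits, and count time from its start. Let $\Xi_k=(z_k,\hat z_{k|k-1})$ in coordinates at $s$, and let $n_k=(w_k,v_k,\eta_k)$. While $\Xi_k$ and $\varepsilon n_k$ are small,

$$\Xi_{k+1}=\mathcal A\Xi_k+\varepsilon\mathcal Nn_k+O(|\Xi_k|^2+\varepsilon^2|n_k|^2)$$

for fixed matrices $\mathcal A$ and $\mathcal N$. In the variables $(z_k,z_k-\hat z_{k|k-1})$, the matrix $\mathcal A$ is block triangular, with diagonal blocks $A-BL$ and $A(I-\Pi G^TG)$. It is therefore a contraction, by some factor $\varrho<1$, in a suitable norm.

In a good cycle, $|\Xi_0|\le C\varepsilon^{3/4}$. Induction gives $|\Xi_k|\le C\varepsilon^{3/4}$ throughout the phase, so every remainder is $O(\varepsilon^{3/2})$. Consequently,

$$u_k=\varepsilon u_k^{\rm lin}+O(\varrho^k\varepsilon^{3/4}+\varepsilon^{3/2}),\tag{18}$$

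where $u^{\rm lin}$ is the input of the linear closed loop driven by $n_k$ from zero.

In the steady state of that linear loop, $u+L\xi$ is $L$ times the Kalman error, whose covariance is $\Pi$. By (17), its input power is $\gamma_s$. The ergodic theorem for stable Gaussian linear systems gives $t_2^{-1}\sum_{k<t_2}|u_k^{\rm lin}|^2\to\gamma_s$ in probability. The remainder in (18) has total energy $o(\varepsilon^2t_2)$. With probability $1-o(1)$, the cycle is therefore good and neither limit is reached. The holding phase fills a fraction $1-o(1)$ of the cycle, so $\mathrm{Err}\ge\ell(s)-o(1)$.

Let $\nu$ be feasible in (12). At time zero, select the strategy for the false lock $s$ with probability $(1-\kappa)\nu_s$, and zero input with the remaining probability. The power is at most $((1-\kappa^2)P+o(1))\varepsilon^2$, which is below $P\varepsilon^2$ for small $\varepsilon$. Letting $\varepsilon\to0$ and then $\kappa\to0$ gives $\liminf V(P\varepsilon^2,\varepsilon)\ge\mathcal V(P)$.

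### B. Converse

Take a sequence $\varepsilon\to0$ and strategies with $\mathrm{Pow}\le P\varepsilon^2$ whose errors tend to $V^*=\limsup V(P\varepsilon^2,\varepsilon)$. This number is finite by Lemma 1. For each $\varepsilon$, choose a horizon $t\ge\varepsilon^{-3}$ over which the mean error is within $\varepsilon$ of $\mathrm{Err}$ and the mean power is at most $(P+\varepsilon)\varepsilon^2$. Lemma 1 gives

$$\sum_{k<t}\mathbb E\,d(z_k,S)^2\le Ct\varepsilon^2.\tag{19}$$

**1) Linear limit on a random window.** Fix $m\ge1$. Let $\tau$ be uniform on $\{0,\dots,t-m-2\}$ and independent of everything else. Put

$$\sigma=\sigma(z_\tau),\qquad\bar u_j=u_{\tau+j}/\varepsilon,\qquad\bar w_j=w_{\tau+j},\qquad\bar v_j=v_{\tau+j}.$$

Let $\varepsilon\xi_j$ be the normal coordinate of $z_{\tau+j}$ at its nearest point of $S$, with $\xi_j=0$ outside the chart. Matrices below are evaluated at $\sigma$.

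By (19) and the power bound, $\xi_0,\dots,\xi_{m+1}$ and $\bar u_0,\dots,\bar u_m$ have bounded second moments. Thus the nearest point stays equal to $\sigma$ on the window with probability tending to one. By Taylor expansion, every joint subsequential limit in law satisfies

$$\xi_{j+1}=A\xi_j+B\bar u_j+E\bar w_j+N\bar v_j,\qquad0\le j\le m.\tag{20}$$

Such a limit has three further properties.

- By Fatou's lemma, $\xi_m$ is square integrable and $\mathbb E|\bar u_m|^2\le P$.
- The pair $(\bar w_m,\bar v_m)$ is independent of $(\sigma,\xi_m,\bar u_m)$, because this holds for each $\varepsilon$.
- The pairs $(\sigma,\xi_m)$ and $(\sigma,\xi_{m+1})$ have the same law, because the laws of $z_{\tau+m}$ and $z_{\tau+m+1}$ differ by $O(1/t)$ in total variation.

Let $\nu$ be the limiting law of $\sigma$. We have $|\ell(z)-\ell(\sigma(z))|\le C(d(z,S)+d(z,S)^2)$, and $\ell\circ\sigma$ is bounded. Hence (19) gives $V^*=\sum_s\nu_s\ell(s)$.

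**2) The defender cannot predict the Kalman error.** Information constraints need not survive weak limits, so we prove the one we need in total variation. Let $\mathcal G$ be generated by $\tau$, the seed, all $w_k$, the $v_k$ with $k<\tau$, and the $\eta_k$ with $k\le\tau$. Then $z_\tau$, $\sigma$ and $a_0,\dots,a_\tau$ are $\mathcal G$-measurable. Define a second trajectory with the same inputs but without the adversary's measurement noise:

$$z_0^\circ=z_\tau,\qquad z^\circ_{j+1}=\Phi\big(z_j^\circ,(u_{\tau+j},\varepsilon\bar w_j,0)\big).$$

For $1\le j\le m$, put

$$b_j=\frac{a_{\tau+j}-g(z_j^\circ)}\varepsilon=\varphi_j+\eta_{\tau+j},\qquad\varphi_j=\frac{g(z_{\tau+j})-g(z_j^\circ)}\varepsilon.$$

By induction, $u_{\tau+j}$ and $z^\circ_{j+1}$ are functions of $\mathcal G$ and $b_1,\dots,b_j$. Thus $\varphi_j$ is a function of $\mathcal G$, of $\bar v=(\bar v_0,\dots,\bar v_{m-1})$, and of $b_1,\dots,b_{j-1}$.

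Let $\zeta_0=0$ and $\zeta_{j+1}=A\zeta_j+N\bar v_j$. Taylor expansion and the tightness in step 1 give $\varphi_j-G\zeta_j\to0$ in probability. The global Lipschitz bounds give $|\varphi_j|+|G\zeta_j|\le C_m|\bar v|$, whatever the inputs. Since $\bar v$ is standard Gaussian, the convergence also holds in $L^2$.

Compare the actual law of $(\mathcal G,\bar v,b)$ with a reference law that has the same marginal on $(\mathcal G,\bar v)$ and under which $b_j=G\zeta_j+\eta_{\tau+j}$. Under both laws, given $\mathcal G$, $\bar v$ and $b_1,\dots,b_{j-1}$, the vector $b_j$ is Gaussian with identity covariance. By the chain rule, the relative entropy of the actual law with respect to the reference law is

$$\frac12\sum_{j=1}^m\mathbb E|\varphi_j-G\zeta_j|^2\longrightarrow0.$$

By Pinsker's inequality, their total variation distance tends to zero.

Under the reference law, $(\zeta_m,b)$ is Gaussian given $\mathcal G$, with a law that depends only on $\sigma$. Let $\mathcal K_\sigma b$ be the Kalman estimate of $\zeta_m$, and put $\Delta=\zeta_m-\mathcal K_\sigma b$. Under that law, given $(\mathcal G,b)$, the error $\Delta$ is centered Gaussian with covariance $\Pi_{\sigma,m}$. Here $\Pi_{s,m}$ is the $m$-th iterate of the Kalman covariance recursion at $s$, started from zero.

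The tuple

$$Y=(\sigma,\xi_0,\bar u_0,\dots,\bar u_m,\bar w_0,\dots,\bar w_{m-1},b)$$

is a function of $(\mathcal G,b)$. Hence the actual law of $(Y,\Delta)$ is within $o(1)$ in total variation of a law under which $\Delta$, given $Y$, is centered Gaussian with covariance $\Pi_{\sigma,m}$. Include $b$ and $\Delta$ in the joint limit of step 1, passing to a further subsequence. Since $\sigma$ takes finitely many values, this conditional law holds exactly in the limit.

**3) The budget.** In the limit, (20) gives

$$\xi_m=\Delta+\mathcal K_\sigma b+A^m\xi_0+\sum_{j<m}A^{m-1-j}(B\bar u_j+E\bar w_j).$$

Thus $\bar u_m+L\xi_m$ is $L\Delta$ plus a function of $Y$. For each $s$ with $\nu_s>0$, it follows that

$$\mathbb E\big[|\bar u_m+L\xi_m|_\Gamma^2\ \big|\ \sigma=s\big]\ge\operatorname{tr}(L_s^T\Gamma_sL_s\Pi_{s,m}).$$

Apply (17) conditionally on $\sigma=s$ and average over $s$. This gives $\sum_s\nu_s\gamma_{s,m}\le P$, where $\gamma_{s,m}$ is (10) with $\Pi_{s,m}$ in place of $\Pi_s$.

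For every $m$, we have obtained a probability vector $\nu$ that satisfies this inequality and $\sum_s\nu_s\ell(s)=V^*$. As $m\to\infty$, $\gamma_{s,m}\to\gamma_s$. Any limit point of these vectors is therefore feasible in (12), and $V^*\le\mathcal V(P)$. ∎

## Appendix E: Proofs of Propositions 1 and 2

Both state spaces are flat. To verify (S1), it suffices to find $W\ge0$ whose gradient is Lipschitz and vanishes on $S$, and which satisfies $W(Tz)\le W(z)-c\,d(z,S)^2$. Indeed, Taylor expansion then gives the upper bound on $W$ and

$$W(\Phi(z,\omega))\le W(Tz)+C\,d(z,S)|\omega|+C|\omega|^2.$$

Young's inequality absorbs the middle term.

### A. Phase tracking

With $H=\nabla h(\hat x)$, direct calculation gives $H^TH=J$ and $H^T(h(x)-h(\hat x))=\nabla U(x-\hat x)$. Non-degeneracy at $0$ gives $J\succ0$. The error therefore obeys

$$z_{k+1}=T(z_k+u_k+\varepsilon Q^{1/2}w_k)-\varepsilon\Sigma J^{1/2}v_k',\qquad Tz=z-\Sigma\nabla U(z),$$

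where $v_k'=J^{-1/2}\nabla h(\hat x_k)^Tv_k$.

The defender multiplies the $m$-th complex coordinate of $a_k$ by $e^{-im^Tx_k}$. This invertible operation gives $r^{-1/2}h(-z_k)+\varepsilon\eta_k'$. Given the seed, all $w_j$ and the preceding noises, each term of $\eta_0',v_0',\eta_1',v_1',\dots$ is standard Gaussian. Thus the model has the form (7).

We have $-J\preceq\nabla^2U\preceq J$ and $\Sigma J\Sigma\preceq\Sigma$. Hence

$$U(Tz)\le U(z)-\tfrac12|\nabla U(z)|_\Sigma^2\le U(z)-c\,d(z,S)^2,$$

where the last step uses non-degeneracy and compactness. This proves (S1) with $W=U$.

The eigenvalues of $A_s=I-\Sigma\nabla^2U(s)$ are real, lie in $[0,2]$, and differ from one. They are all below one exactly when $s$ is a local minimum. Moreover, $B_s=A_s$, so $A_s-B_s=0$ is stable. The matrix $N_s$ is invertible, and $G_s^TG_s=J/r$. This proves (S2).

The single input $u=s'-s$ steers $s$ to $s'$, which proves (S3). A maximizer of $U$ is a false lock. ∎

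### B. FM demodulator

Put $F=\begin{bmatrix}1&1\\0&\rho\end{bmatrix}$, and now write $z=F(x-\hat x)=(\theta,\lambda)$. Let $(\alpha,b)^T$ be the steady-state Kalman predictor gain for a direct measurement of the phase in unit noise. Projecting the measurement noise on the tangent to the circle, as above, gives

$$\theta^+=\theta+\lambda+\tilde u-\alpha(\sin\theta+\varepsilon v'),\qquad\lambda^+=\rho(\lambda+\tilde u)-b(\sin\theta+\varepsilon v'),$$

where $\tilde u=u+\varepsilon\sqrt q\,w$. Subtracting the action from the known message gives the observation $\lambda/\rho-\varepsilon\eta$.

Let $p_0(\zeta)=(\zeta-1)(\zeta-\rho)$ and $p_1(\zeta)=(\zeta-1+\alpha)(\zeta-\rho)+b$. The roots of $p_1$ lie in the open unit disc. The Kalman spectral factorization [19] reads

$$\sigma_q\,p_1(\zeta)p_1(1/\zeta)=p_0(\zeta)p_0(1/\zeta)+q,$$

where $\sigma_q$ is the innovation variance. As $q\to0$, continuity of the roots gives $p_1\to p_0$ and $\sigma_q\to1$. Evaluate the identity at $\zeta=\rho$ and at $\zeta=1$, noting that $p_1(1)>0$. This gives

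$$b\sim q/p_0(1/\rho)>0,\qquad\alpha\sim\sqrt q/(1-\rho).$$

Take $W=1-\cos\theta+\chi\lambda^2/2$, with $\chi=(1-\alpha)/(\rho b)$. In the second-order upper bound for $W(Tz)$, the cross term cancels, leaving

$$W(Tz)-W(z)\le-\Big(\alpha-\frac{\alpha^2+\chi b^2}2\Big)\sin^2\theta-\frac{\chi(1-\rho^2)-1}2\,\lambda^2.$$

For small $q$, both subtracted terms have positive coefficients. Thus (S1) holds with $S=\{(0,0),(\pi,0)\}$.

At $(0,0)$, the characteristic polynomial of $A$ is $p_1$, so $A$ is stable. At $(\pi,0)$,

$$A=\begin{bmatrix}1+\alpha&1\\b&\rho\end{bmatrix},\qquad B=\begin{bmatrix}1\\\rho\end{bmatrix},\qquad N=-\begin{bmatrix}\alpha\\b\end{bmatrix},\qquad G=\begin{bmatrix}0&1/\rho\end{bmatrix}.$$

For small $q$, the characteristic polynomial is negative at $1$ and positive at $-1$. One eigenvalue therefore exceeds one, and the other lies in $(-1,1)$. Since $A$ has positive entries, its left and right unstable eigenvectors can be taken positive. The left one is orthogonal to neither $B$ nor $N$, and $G$ does not annihilate the right one. This proves (S2).

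The two inputs $\pi$ and $-\rho\pi$ steer either point of $S$ to the other, which proves (S3). ∎

## References

[1] H. Singh, A. Chattopadhyay, and K. V. Mishra, "Inverse extended Kalman filter — Part I: Fundamentals," arXiv:2201.01539.

[2] V. Krishnamurthy and M. Rangaswamy, "How to calibrate your adversary's capabilities? Inverse filtering for counter-autonomous systems," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[3] R. Mattila, C. R. Rojas, V. Krishnamurthy, and B. Wahlberg, "Inverse filtering for hidden Markov models with applications to counter-adversarial autonomous systems," arXiv:2001.11809.

[4] H. Singh, A. Chattopadhyay, and K. V. Mishra, "Inverse particle filter," arXiv:2407.16623.

[5] H. Singh, "Inverse stochastic filtering for inverse cognition in counter-adversarial systems," arXiv:2609.05915.

[6] V. Krishnamurthy, K. Pattanayak, S. Gogineni, B. Kang, and M. Rangaswamy, "Adversarial radar inference: Inverse tracking, identifying cognition and designing smart interference," arXiv:2008.01559.

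[7] K. Reif, S. Günther, E. Yaz, and R. Unbehauen, "Stochastic stability of the discrete-time extended Kalman filter," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[8] A. J. Krener, "The convergence of the extended Kalman filter," arXiv:math/0212255.

[9] F. M. Gardner, "Hangup in phase-lock loops," *IEEE Trans. Commun.*, vol. 25, 1977.

[10] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.

[11] D. Angeli and L. Praly, "Stability robustness in the presence of exponentially unstable isolated equilibria," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[12] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[13] E. Ott, C. Grebogi, and J. A. Yorke, "Controlling chaos," *Phys. Rev. Lett.*, vol. 64, 1990.

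[14] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[15] A. Khazraei and M. Pajic, "Resiliency of nonlinear control systems to stealthy sensor attacks," arXiv:2204.03217.

[16] A. Arapostathis, A. Biswas, and V. S. Borkar, "Controlled equilibrium selection in stochastically perturbed dynamics," *Ann. Probab.*, vol. 46, 2018; arXiv:1504.04889.

[17] O. Jenkinson, "Ergodic optimization in dynamical systems," *Ergodic Theory Dynam. Systems*, vol. 39, 2019.

[18] D. Angeli and D. Efimov, "Characterizations of input-to-state stability for systems with multiple invariant sets," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[19] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[20] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

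[21] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, 1993.
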